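\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\wt}{\operatorname{wt}}

\title{Weak Commutative Equivalence in Finite Codes:\\ A Counterexample and a Sharp Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Give a word with $j$ occurrences of the letter $a$ the weight $\lambda^j$. The main theorem of a recent paper of Kraizberg asserts that, for $\lambda=2$, every finite code over $\{a,b\}$ has the same total weight at each length as some prefix-free code. We show that this is false, and that the corresponding statement fails for every positive real $\lambda\neq1$. We then prove the optimal correction for $\lambda=2$: equality can be achieved at all lengths except the length of the power of $b$ in the code, if there is one, where a single unit is lost. Over three or more letters nothing is lost. For every real $\lambda>1$ we prove a version with an error bounded in terms of $\lambda$ alone, and for integer $\lambda$ we characterize the binary codes for which exact equality is possible.
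\end{abstract}

\section{Introduction}
\subsection{Background on Codes}

Our reference for the theory of codes is~\cite{BPR}. The alphabet is $\{a,b\}$ unless another one is specified.

\begin{notation}
The length of a word $w$ is $|w|$. The number of occurrences of $a$ in $w$ is written $[w]_a$ and is called the \emph{level} of $w$. For sets of words $Y,Z$, we write $YZ$ for the set of products $yz$, and $Y^*$ for the set of all finite products of words of $Y$, including the empty word $\varepsilon$.
\end{notation}

\begin{definition}
A set $C$ of nonempty words is a \emph{code} if each word of $C^*$ has only one factorization into words of $C$. It is \emph{prefix-free} if none of its words is a proper prefix of another. We allow infinite codes, and say explicitly when a code is finite.
\end{definition}

The one external result that our proofs use is the Kraft--McMillan inequality for Bernoulli distributions~\cite[Theorem~2.4.5]{BPR}.

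\begin{theorem}[Kraft--McMillan]\label{thm:kraft}
Let $\pi$ be a probability distribution on a finite alphabet, extended multiplicatively to words. Then every code $C$ over this alphabet satisfies $\pi(C):=\sum_{w\in C}\pi(w)\le1$.
\end{theorem}

A classical consequence is that the lengths of the words of any code are also those of a prefix-free code. Perrin and Sch\"utzenberger~\cite{PS} considered the stronger property of being \emph{commutatively equivalent} to a prefix-free code, in which the number of occurrences of each letter in each word must be preserved as well. Two words with a single $b$ in the same position are comparable in the prefix order. Hence every prefix-free code $C'$ satisfies
\begin{equation}\label{eq:triangle}
\#\{w\in C' : |w|\le L,\ w\text{ contains exactly one }b\}\le L \qquad (L\ge1).
\end{equation}
Shor~\cite{Shor} found a code that violates~\eqref{eq:triangle}. It consists of the sixteen words $a^iba^j$ with $i\in I$ and $j\in J_i$, where
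\begin{equation}\label{eq:shor}
\begin{gathered}
I=\{0,3,8,11\},\\
J_0=\{0,1,7,13,14\},\qquad J_3=J_8=\{0,2,4,6\},\qquad J_{11}=\{0,1,2\},
\end{gathered}
\end{equation}
all of length at most $15$. Cordero~\cite{Cor19} found further examples. The conjecture that every finite \emph{maximal} code is commutatively equivalent to a prefix-free code was refuted in December 2026 by De Felice, Gilburg, Perrin and Reutenauer~\cite{DGPR}.

\subsection{Weighted Sums and Main Results}

Between preserving lengths and preserving all letter counts lies a family of intermediate requirements.

\begin{definition}
For a set of words $C$, a real $\lambda>0$ and an integer $k\ge1$, put
\[
S_k(C;\lambda)=\sum_{\substack{w\in C\\ |w|=k}}\lambda^{[w]_a}.
\]
\end{definition}

Two codes have the same lengths when these sums agree at $\lambda=1$. They are commutatively equivalent when the sums agree as polynomials in $\lambda$. The main theorem of Kraizberg~\cite[Theorem~1.9]{Kra} states that for every finite code $C$ some prefix-free code $C'$ satisfies
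\begin{equation}\label{eq:claim}
S_k(C';2)=S_k(C;2)\qquad\text{for all }k.
\end{equation}
The failure of commutative equivalence does not in itself decide such a statement for a prescribed base. For example, Shor's code satisfies~\eqref{eq:claim}: replace its two longest words by $a^{15}$, and rearrange the letters in the other fourteen. Our first result shows that~\eqref{eq:claim} nevertheless fails in general, even as an inequality, and that no base other than $1$ works.

\begin{theorem}\label{thm:fail}
For every real $\lambda>0$ with $\lambda\ne1$ there is a finite code $C$ over $\{a,b\}$ such that every prefix-free code $C'$ over $\{a,b\}$ has
\[
S_k(C';\lambda)<S_k(C;\lambda)\qquad\text{for some }k.
\]
\end{theorem}

\begin{remark}
The induction in~\cite[Section~2.2]{Kra} treats a word that is absent from the current prefix-free code as available, either for extension or for exchange with two codewords. Such a word may have a shorter codeword as a prefix. By Theorem~\ref{thm:fail}, this gap cannot be closed.
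\end{remark}

The correct form of~\eqref{eq:claim} is the following. Note that a code contains at most one power of~$b$.

\begin{theorem}\label{thm:two}
\begin{enumerate}
\item[(i)] For every finite code $C$ over $\{a,b\}$ there is a finite prefix-free code $C'$ over $\{a,b\}$ such that, for all $k$,
\[
S_k(C';2)=\begin{cases}S_k(C;2)-1&\text{if }b^k\in C,\\ S_k(C;2)&\text{otherwise.}\end{cases}
\]
\item[(ii)] Let $q\ge2$ be an integer, and let $\mathcal A\ni a$ be a finite alphabet with at least $q+1$ letters. For every finite code $C$ over $\mathcal A$ there is a finite prefix-free code $C'$ over $\mathcal A$ with $S_k(C';q)=S_k(C;q)$ for all $k$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:fail}, the unit lost in (i) can in general be neither recovered nor replaced by a surplus. By (ii), statement~\eqref{eq:claim} is true over every finite alphabet with more than two letters. Returning to two letters, we next treat all bases. Exchanging $a$ and $b$ replaces $\lambda$ by $1/\lambda$, up to a factor $\lambda^k$ at length $k$, so we consider $\lambda>1$.

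\begin{theorem}\label{thm:all}
Let $\lambda>1$ be real and let $C$ be a finite code over $\{a,b\}$. There is a finite prefix-free code $C'$ for which the differences $E_k=S_k(C;\lambda)-S_k(C';\lambda)$ are nonnegative and satisfy the following.
\begin{enumerate}
\item[(i)] If $\lambda\le2$, then $E_k<\lambda$ for all $k$.
\item[(ii)] If $\lambda>2$, then $E_k<\lambda^2$ for all $k\ge\lambda^2$, with at most one exception, at which $E_k<\lambda^3$.
\end{enumerate}
\end{theorem}

Since $E_k\le(1+\lambda)^k$ trivially, all the differences are bounded in terms of $\lambda$ alone. For an integer base $q\ge3$, part (ii) gives exact equality, with at most one exception, at every length $k\ge q^2$ at which all codewords contain $a$ at least twice. A condition of this kind is necessary; see Section~\ref{sec:further}.

Finally, for integer bases we determine exactly when equality at every length is possible. Here $s\bmod m$ denotes the least nonnegative residue.

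\begin{theorem}\label{thm:criterion}
Let $q\ge2$ and $s_1,\dots,s_m\ge0$ be integers. Put $P_k(0)=0$ for all $k$, and for $i\ge1$ define
\[
P_0(i)=1,\qquad
P_k(i)=\min_{j\ge i}\Bigl(P_{k-1}(j)+qP_{k-1}(j-1)-(s_k\bmod q^j)\Bigr).
\]
There is a prefix-free code $C'$ over $\{a,b\}$ with $S_k(C';q)=s_k$ for $1\le k\le m$ if and only if $P_k(1)\ge0$ for $1\le k\le m$.
\end{theorem}

The expression under the minimum is constant for large $j$, so this is a finite test.

\section{Proofs of Main Results}
\subsection{Proof of Theorem~\ref{thm:fail}}

The proof rests on three lemmas. The first gives a code that violates~\eqref{eq:triangle} by a large margin, although it has at most one word of each length below its maximal length. The second enlarges this code so that no room is left for additional words of low level. The third shows that a prefix-free code with the same sums would need such words.

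Fix an integer $n\ge2$, and put
\[
N=5n+1,\qquad L=15N.
\]
We use Shor's sets~\eqref{eq:shor}, and number the elements of $I$ by $\sigma(0)=1$, $\sigma(3)=2$, $\sigma(8)=3$, $\sigma(11)=4$. Let $D=D_n$ consist of the \emph{short} words
\[
a^{Ni+t}\,b\,a^{Nj+n\sigma(i)}\qquad(i\in I,\ j\in J_i,\ 0\le t<n)
\]
and the \emph{long} words
\[
a^r\,b\,a^{L-1-r}\qquad(0\le r\le L-2,\ \ r\bmod N\ge n).
\]
To check that $D$ is a code we follow the shift between two factorizations. This is a standard device for words with one $b$, as is the fact that words of equal length leave the shift unchanged; compare~\cite[Example~2.2 and Proposition~2.4]{Cor23}.

\begin{lemma}\label{lem:D}
The set $D$ is a code with $L+n-1$ words. Its $16n$ short words have pairwise distinct lengths, all between $3$ and $L-1$.
\end{lemma}

\begin{proof}
There are $15(N-n)-1$ long words, so $|D|=L+n-1$. A short word has length
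\[
N(i+j)+\bigl(n\sigma(i)+t+1\bigr),\qquad\text{where } i+j\le14 \text{ and } 3\le n\sigma(i)+t+1\le N-1 .
\]
The residue of this length modulo $N$ determines $i$ and $t$, and the length then determines $j$. This proves the second assertion.

Suppose that a word has two distinct factorizations over $D$. Every factor contains one $b$, so both have the same number $m$ of factors. Write their $s$th factors as $a^{l_s}ba^{r_s}$ and $a^{l'_s}ba^{r'_s}$, and put $\delta_s=r_s-r'_s$. Comparing the runs of $a$ gives
\[
l_1=l_1',\qquad l'_{s+1}-l_{s+1}=\delta_s\quad(s<m),\qquad \delta_m=0 .
\]
Observe that the left exponent modulo $N$ determines whether a word of $D$ is short or long.

At the first index $s$ where the factors differ, we have $l_s=l'_s$. A long word is determined by its left exponent, so both factors are short, with the same $i$ and $t$. Thus $\delta_s=Ne$, where $e$ is a nonzero difference of two elements of $J_i$. By inspection,
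\[
|e|\in\{1,2,4,6,7,12,13,14\}.
\]
Now let $s$ be any index with $\delta_s=Ne$. Then $s<m$, and the next two factors are both short or both long. If they were short, $e$ would be a difference of two elements of $I$, and so $|e|\in\{3,5,8,11\}$, which is false. Hence both have length $L$, and $\delta_{s+1}=l'_{s+1}-l_{s+1}=Ne$. By induction $\delta_m\neq0$, a contradiction.
\end{proof}

For $x>0$, let $\pi_x$ be the distribution with $\pi_x(a)=x/(1+x)$ and $\pi_x(b)=1/(1+x)$. For a set $Y$ of nonempty words,
\[
\pi_x(Y)=\sum_{k\ge1}(1+x)^{-k}S_k(Y;x).
\]

\begin{lemma}\label{lem:X}
There are a code $X\supseteq D$ and an integer $K\ge L$ with the following properties.
\begin{enumerate}
\item[(a)] $\pi_x(X)=1$ for all $x>0$.
\item[(b)] The words of $X$ of length $L$ are the long words of $D$. For every other $k\le K$, the code $X$ has at most one word of length $k$, and such a word has level at most $L-2$.
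\item[(c)] $\pi_x(\{w\in X:|w|>K\})=O(x^{L-1})$ as $x\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=bb$. Call a code $X$ \emph{admissible} if it contains $D\cup\{y\}$, satisfies (a), and there is a constant $c$ such that
\begin{equation}\label{eq:linear}
|w|\le c\,([w]_a+1)\qquad\text{for all }w\in X.
\end{equation}
Such a code has at most $2^{c(j+1)+1}$ words of level $j$, and $y$ is its only word of level $0$.

\emph{Step 1: an admissible code exists.} We use the completion of Ehrenfeucht and Rozenberg~\cite{ER}, and verify the properties we need. Let $B=\{a,ba\}$. In each word of $D$ the letter $b$ is followed by $a$, so $D\subseteq B^*$. Define
\[
U=B^*\setminus D^*,\qquad X_0=D\cup y(Uy)^* .
\]
Since $B\cup\{y\}$ is prefix-free, a word of $X_0^*$ can be written in only one way as $v_0yv_1y\cdots yv_m$ with all $v_s\in B^*$. Consider any factorization of this word over $X_0$, and let $0<s<m$. If the two copies of $y$ next to $v_s$ lie in the same factor, then $v_s\in U$; otherwise $v_s\in D^*$. So the word determines the factors from $y(Uy)^*$, and Lemma~\ref{lem:D} determines the others. Hence $X_0$ is a code.

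Write $\pi=\pi_x$. We have $\pi(B)=1-\pi(y)$, so $\pi(B^*)=1/\pi(y)$. Therefore $\pi(D^*)=\sum_m\pi(D)^m$ is finite, and
\[
1-\pi(U)\pi(y)=\pi(y)\pi(D^*)=\frac{\pi(y)}{1-\pi(D)}>0 .
\]
It follows that $\pi(y(Uy)^*)=\pi(y)/(1-\pi(U)\pi(y))=1-\pi(D)$, which is (a). Every $u\in U$ is nonempty and lies in $B^*$, so $|uy|\le4[u]_a$. This gives~\eqref{eq:linear}.

\emph{Step 2: expansion.} Let $X$ be admissible and let $w\in X\setminus(D\cup\{y\})$. To \emph{expand} $w$ is to replace $X$ by $(X\setminus\{w\})\cup wX$. The new set is prefix-free as a set of words over the alphabet $X$, so it is a code. It satisfies (a), and it satisfies~\eqref{eq:linear} with $c+|w|$ in place of $c$. Thus it is admissible. All the new words are longer than $w$. One of them, $wy$, has the level of $w$, and the others have higher level.

\emph{Step 3: separating the lengths.} Starting from $X_0$, treat the levels $j=1,\dots,L-2$ in this order. At stage $j$ there are finitely many words of level $j$ outside $D$. Repeated expansion replaces any such word $w$ by $wy^t$, with $t$ as large as we wish, and otherwise adds only words of higher level. Use this to give these words pairwise distinct lengths, greater than $L$ and greater than the lengths of all words of lower level.

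After the last stage, choose $K\ge L$ at least as large as the length of every word of level at most $L-2$. Now expand the words outside $D$ that have level at least $L-1$ and length at most $K$, shortest first, until none remains. This ends because an expansion creates only longer words, and it does not affect the levels up to $L-2$.

The resulting admissible code $X$ satisfies (b), by Lemma~\ref{lem:D} and because $|y|=2$. Its words of length greater than $K$ have level at least $L-1$. Since $\pi_x(w)\le x^{[w]_a}$, their total measure is at most $\sum_{j\ge L-1}2^{c(j+1)+1}x^j$, which proves (c).
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $1<\lambda<n-1$. No prefix-free code $C'$ satisfies $S_k(C';\lambda)=S_k(X;\lambda)$ for all $k\le K$.
\end{lemma}

\begin{proof}
Suppose that $C'$ does. For $k\le K$ consider the polynomial
\[
\Delta_k(x)=S_k(C';x)-S_k(X;x),
\]
which vanishes at $\lambda$. Theorem~\ref{thm:kraft} and Lemma~\ref{lem:X}(a),(c) give
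\begin{equation}\label{eq:small}
\sum_{k\le K}\frac{\Delta_k(x)}{(1+x)^k}\le\pi_x(\{w\in X:|w|>K\})=O(x^{L-1})\qquad(x\to0).
\end{equation}

Let $k\ne L$ and suppose that $\Delta_k\ne0$. Then $X$ has exactly one word of length $k$, of some level $j\le L-2$, and $S_k(C';\lambda)=\lambda^j$. As $\lambda>1$, the code $C'$ has no word of length $k$ and level greater than $j$. It has none of level $j$ either, since that would be its only word of length $k$, and $\Delta_k$ would be zero. So the lowest term of $\Delta_k$ has a positive coefficient and degree less than $j$.

For $k=L$ we have $S_L(X;x)=Mx^{L-1}$, where $M$ is the number of long words. So the coefficients of $\Delta_L$ in degrees up to $L-2$ are nonnegative.

Suppose that some $\Delta_k$ has a nonzero term of degree at most $L-2$, and let $d$ be the least such degree over all $k\le K$. By the last two paragraphs, all nonzero coefficients of $x^d$ in the $\Delta_k$ are positive. The left side of~\eqref{eq:small} is then asymptotic to a positive multiple of $x^d$, which is impossible.

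Consequently $\Delta_k=0$ for $k\neq L$, and every word of $C'$ of length $L$ has level $L-1$ or $L$. The only word of length $L$ and level $L$ is $a^L$. Since $\Delta_L(\lambda)=0$, the code $C'$ has at least $M-\lambda$ words of length $L$ with exactly one $b$. It also has a word with exactly one $b$ at each of the $16n$ lengths of the short words. Altogether it has at least
\[
16n+M-\lambda=L+n-1-\lambda>L
\]
such words of length at most $L$, contrary to~\eqref{eq:triangle}.
\end{proof}

We can now prove the theorem. Exchanging the letters reduces the case $\lambda<1$ to the case $\lambda>1$. So let $\lambda>1$, and take $n>\lambda+1$; for $\lambda=2$ one may take $n=4$. There are finitely many numbers of the form
\[
(1+\lambda)^{-k}\bigl(S_k(Y;\lambda)-S_k(X;\lambda)\bigr),\qquad k\le K,\quad Y\subseteq\{a,b\}^k .
\]
Choose $\eta>0$ smaller than all the positive ones. By Lemma~\ref{lem:X}(a) there is $K'\ge K$ such that the finite code $C=\{w\in X:|w|\le K'\}$ has $\pi_\lambda(C)>1-\eta$.

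Suppose that a prefix-free code $C'$ satisfies $S_k(C';\lambda)\ge S_k(C;\lambda)$ for all $k$. By Lemma~\ref{lem:rigid}, the inequality is strict for some $k\le K$. Then $\pi_\lambda(C')\ge\pi_\lambda(C)+\eta>1$, contradicting Theorem~\ref{thm:kraft}. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{sec:greedy}

All our positive results come from the greedy rule for making change, applied one length at a time. Paying for a codeword with several lighter words is also the idea behind the subset-sum lemma of~\cite[Lemma~2.6]{Kra}. Our additional task is to keep enough light words free for later lengths.

Let the alphabet $\mathcal A$ consist of $h\ge1$ \emph{heavy} letters of weight $\lambda>1$ and $g\ge1$ \emph{light} letters of weight $1$, with $b$ among the light ones. The level of a word now means its number of heavy letters. A word of level $j$ has weight $\lambda^j$, and $\wt(Y)$ is the total weight of a finite set $Y$. When $a$ is the only heavy letter, this agrees with our earlier terminology.

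\medskip\noindent\textbf{The greedy construction.}
Start with $R_0=\{\varepsilon\}$. At step $k\ge1$ let $V_k=R_{k-1}\mathcal A$. We choose a \emph{target} $t_k\ge0$, and declare some words of $V_k$ \emph{permitted}. We scan the permitted words in order of nonincreasing level. A word is \emph{accepted} if its weight is at most the \emph{balance}, which is $t_k$ minus the weight accepted so far at this step. Otherwise it is \emph{rejected}. Let $C'_k$ be the set of accepted words, and put $R_k=V_k\setminus C'_k$.

The set $C'=\bigcup_kC'_k$ is prefix-free, and it is finite if $t_k=0$ for large $k$. The rule has the following immediate consequence.
\begin{enumerate}
\item[(G)] If a word of level $j$ is rejected, then the final balance plus the weight of the accepted words of level less than $j$ is less than $\lambda^j$.
\end{enumerate}

Let $C$ be a finite code, and let $s_k$ be the total weight of its words of length $k$. Put $\omega=g+h\lambda$. Theorem~\ref{thm:kraft} gives $\sum_ks_k\omega^{-k}\le1$. Since $\wt(V_k)=\omega\wt(R_{k-1})$ and $\wt(C'_j)\le t_j$, we obtain
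\begin{equation}\label{eq:room}
\wt(V_k)=\omega^k-\sum_{j<k}\wt(C'_j)\,\omega^{k-j}\ \ge\ s_k+\sum_{j<k}(s_j-t_j)\,\omega^{k-j}.
\end{equation}

\begin{lemma}\label{lem:smallbase}
\begin{enumerate}
\item[(i)] If $\lambda\le g+h$, there is a finite prefix-free code $C'$ containing no power of $b$ such that $0\le s_k-\wt(C'\cap\mathcal A^k)<\lambda$ for all $k$.
\item[(ii)] If $\lambda\le g$, there is a finite prefix-free code $C'$ such that $0\le s_k-\wt(C'\cap\mathcal A^k)<1$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $t_k=s_k$, so that $t_k\le\wt(V_k)$ by~\eqref{eq:room}. In case (i) permit every word except $b^k$, and in case (ii) permit every word. We bound the final balance while showing, by induction, that the levels occurring in $R_k$ form an initial segment of $\{0,1,2,\dots\}$. This holds for $R_0$. If $R_{k-1}$ is empty, then $s_k=0$ and there is nothing to prove.

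Let the levels in $R_{k-1}$ be $0,\dots,d$. Then $V_k$ has at least $g$ words of level $0$, at least $g+h$ words of each level $1,\dots,d$, and none of level above $d+1$. If no word is rejected, then in case (i) we have $R_k=\{b^k\}$ and the final balance is at most $1$, while in case (ii) $R_k$ is empty and the final balance is $0$.

Otherwise, suppose that a word of level $j$ is rejected. If $j\ge2$, the words of level $j-1$ weigh at least $(g+h)\lambda^{j-1}\ge\lambda^j$ in total, so by (G) one of them is rejected too. In case (ii) the same holds for $j=1$, because $g\ge\lambda$. In case (i) the level $0$ is always represented in $R_k$, by $b^k$. So the levels in $R_k$ form an initial segment. Moreover, a word of level at most $1$ is rejected in case (i), and a word of level $0$ in case (ii). The required bounds follow from (G).
\end{proof}

For part (i) of the theorem, apply Lemma~\ref{lem:smallbase}(i) with $g=h=1$ and $\lambda=2$. The difference $S_k(C;2)-S_k(C';2)$ is $0$ or $1$. The number $S_k(C';2)$ is even, and $S_k(C;2)$ is odd exactly when $b^k\in C$, which gives the formula. For part (ii), apply Lemma~\ref{lem:smallbase}(ii) with $a$ as the only heavy letter and $\lambda=q\le|\mathcal A|-1=g$. The differences are integers in $[0,1)$. \qed

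\subsection{Proof of Theorem~\ref{thm:all}}

From now on $g=h=1$. Part (i) is contained in Lemma~\ref{lem:smallbase}(i), so let $\lambda>2$. Write $p_k(j)$ and $v_k(j)$ for the total weight of the words of level less than $j$ in $R_k$ and in $V_k$, respectively. Then
\begin{equation}\label{eq:v}
v_k(j)=p_{k-1}(j)+\lambda\,p_{k-1}(j-1)\qquad(j\ge1).
\end{equation}
Put $\rho=(\lambda-1)\lambda^2$ and $k_0=\lceil\lambda^2\rceil-1$. For all $k\ge k_0$ we maintain the inequalities
\begin{equation}\label{eq:reserve}
p_k(j)\ge(\lambda-1)\lambda^j\qquad\text{for } 2\le j\le\max(2,d_k),
\end{equation}
where $d_k$ is the highest level in $R_k$.

Take $t_k=0$ for $k\le k_0$. Then $R_{k_0}=\{a,b\}^{k_0}$, and for $2\le j\le k_0$ we have
\[
p_{k_0}(j)\ge\binom{k_0}{j-1}\lambda^{j-1}\ge k_0\lambda^{j-1}\ge(\lambda-1)\lambda^j .
\]
So~\eqref{eq:reserve} holds for $k_0$.

Let $k>k_0$ and assume~\eqref{eq:reserve} for $k-1$. Call $k$ \emph{exceptional} if $s_k>\wt(V_k)-\rho$. Take $t_k=s_k-\rho$ if $k$ is exceptional, and $t_k=s_k$ otherwise. We have $\wt(V_k)\ge(1+\lambda)\rho$ by~\eqref{eq:reserve}, and $\wt(V_k)\ge s_k$ by~\eqref{eq:room}. Hence in both cases
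\begin{equation}\label{eq:target}
0\le t_k\le\wt(V_k)-\rho .
\end{equation}
We permit all words of level at least $2$. We permit the words of level $0$ and $1$ only if all words of level at least $2$ have been accepted.

\emph{Case 1: all words of level at least $2$ are accepted.} Then $R_k$ has only levels $0$ and $1$, and $\wt(R_k)\ge\rho$ by~\eqref{eq:target}. This is~\eqref{eq:reserve}. Some word of level at most $1$ was rejected, so the final balance is less than $\lambda$.

\emph{Case 2: some word of level at least $2$ is rejected.} No word of lower level than $2$ is accepted, so $p_k(2)=v_k(2)\ge\rho$. Write $d=d_{k-1}$. We claim that
\begin{equation}\label{eq:plenty}
v_k(i)\ge\lambda^{i+1}\qquad(3\le i\le d+1).
\end{equation}
The second term in~\eqref{eq:v} is at least $(\lambda-1)\lambda^i$, so it suffices to show that $p_{k-1}(i)\ge\lambda^i$. For $i\le d$ this follows from~\eqref{eq:reserve}, as $\lambda>2$. For $i=d+1$ we have $p_{k-1}(d+1)\ge p_{k-1}(d)+\lambda^d\ge\lambda^{d+1}$. This proves~\eqref{eq:plenty}.

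Given $3\le j\le d_k$, let $i\ge j$ be least such that level $i$ occurs in $R_k$. By (G) and~\eqref{eq:plenty},
\[
p_k(j)=p_k(i)>v_k(i)-\lambda^i\ge(\lambda-1)\lambda^i\ge(\lambda-1)\lambda^j .
\]
Thus~\eqref{eq:reserve} holds for $k$.

To bound the final balance, let $i\ge2$ be the least level at which a word is rejected. If $i=2$, the balance is less than $\lambda^2$ by (G). If $i\ge3$, all words of levels $2,\dots,i-1$ are accepted. By~\eqref{eq:v} and~\eqref{eq:reserve} their weight is
\[
v_k(i)-v_k(2)\ge\lambda\bigl(p_{k-1}(i-1)-p_{k-1}(1)\bigr)\ge\lambda^i-\lambda ,
\]
and (G) shows that the balance is less than $\lambda$.

In every case $0\le t_k-\wt(C'_k)<\lambda^2$. So $E_k<\lambda^2$ if $k$ is not exceptional, and $E_k<\rho+\lambda^2=\lambda^3$ if it is. After one exceptional length, \eqref{eq:room} gives $\wt(V_k)\ge s_k+\rho$ for all later $k$, so there is no second one. Finally, $C'$ is finite because $0\le t_k\le s_k$ for all $k$. \qed

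\subsection{Proof of Theorem~\ref{thm:criterion}}

We keep the notation $p_k,v_k$, with $\lambda=q$. Suppose first that $C'$ exists. Let $R_k$ be the set of words of length $k$ having no prefix in $C'$, and let $V_k=R_{k-1}\{a,b\}$. The words of $C'$ of length $k$ and level less than $j$ have total weight congruent to $s_k$ modulo $q^j$, and hence at least $s_k\bmod q^j$. So for $1\le i\le j$,
\[
p_k(i)\le p_k(j)\le v_k(j)-(s_k\bmod q^j).
\]
With~\eqref{eq:v}, induction on $k$ gives $p_k(i)\le P_k(i)$. In particular $P_k(1)\ge0$.

Conversely, suppose that $P_k(1)\ge0$ for $1\le k\le m$. Run the greedy construction for $m$ steps, with $t_k=s_k$ and all words permitted. We show by induction that the final balance at step $k$ is zero and that $p_k(i)\ge P_k(i)$ for all $i$. Clearly $p_0=P_0$.

At step $k$, let $u(i)$ be the balance after the words of level at least $i$ have been scanned, and put $e(i)=v_k(i)-u(i)$. We have $u(i)\equiv s_k\pmod{q^i}$. If all words of level $i$ are accepted, then $e(i)=e(i+1)$. If one of them is rejected, or if $i$ is large, then $0\le u(i)<q^i$, so $u(i)=s_k\bmod q^i$. Hence for every $i\ge0$ there is $j\ge i$ with
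\[
e(i)=v_k(j)-(s_k\bmod q^j).
\]
By~\eqref{eq:v} and the induction hypothesis, $e(i)\ge P_k(i)$ for $i\ge1$, and $e(0)\ge\min(0,P_k(1))=0$. But $e(0)=-u(0)$, so the final balance $u(0)$ is zero. The accepted words of level less than $i$ therefore weigh exactly $u(i)$, and $p_k(i)=e(i)\ge P_k(i)$. \qed

\section{Further Discussion}\label{sec:further}

\noindent\textbf{Bases greater than two.}
In Theorem~\ref{thm:two}(i), equality fails at no more than one length. For $\lambda>2$ the number of such lengths cannot be bounded. Indeed, for $N\ge1$ let
\[
C=\{\,b^{Ni+t}\,a\,b^{Nj} : i\in I,\ j\in J_i,\ 0\le t<N\,\}.
\]
The shift argument of Lemma~\ref{lem:D}, with no long words, shows that $C$ is a code. It has $16N$ words, all of length at most $15N$. No sum $i+j$ occurs more than twice in~\eqref{eq:shor}, so $S_k(C;\lambda)\in\{0,\lambda,2\lambda\}$. Since $1<\lambda$ and $2\lambda<\lambda^2$, the equality $S_k(C';\lambda)=S_k(C;\lambda)$ forces $C'$ and $C$ to have equally many words of length $k$ and level $1$. By~\eqref{eq:triangle} with the letters exchanged, every prefix-free $C'$ violates the equality at $N/2$ lengths or more. So for integer bases $q\ge3$ the words with a single $a$ are a real obstacle.

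\medskip\noindent\textbf{Cardinality.}
Kraizberg~\cite[Section~3]{Kra} asks whether $C'$ in~\eqref{eq:claim} can be chosen with $\bigl||C|-|C'|\bigr|=O(1)$. The answer is no, even among the codes for which $C'$ exists. Take $C=D_n$, which has $76n+14$ words and no power of $b$. By Theorem~\ref{thm:two}(i), some prefix-free $C'$ satisfies~\eqref{eq:claim}. Consider any such $C'$.

At the length of a short word, $C'$ has either a single word, containing one $b$, or at least two words. Let $s$ be the number of lengths of the second kind. At length $L$, suppose that $C'$ has $u\le1$ words with no $b$ and $M'$ words with one $b$. If $M$ is the number of long words, then $C'$ has at least $2(M-M'-2u)$ further words of length $L$. Inequality~\eqref{eq:triangle} gives $16n-s+M'\le L$, that is, $s+M-M'\ge n-1$. Therefore
\[
|C'|\ge16n+s+u+M'+2(M-M'-2u)\ge|D_n|+n-4 .
\]
We do not know whether $|C'|=O(|C|)$ can always be achieved in Theorem~\ref{thm:two}(i).

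\medskip\noindent\textbf{Larger alphabets and maximal codes.}
In~\cite[Section~3]{Kra} an extension of~\eqref{eq:claim} is stated, without proof, for an alphabet of $A$ letters in which one letter has weight $1$ and the others have weight $A$. Apply Lemma~\ref{lem:smallbase}(i) with $g=1$, $h=A-1$ and $\lambda=A$, and compare residues modulo $A$. This proves the equality at every length except that of the power of the light letter in $C$, if there is one, where the sum falls short by $1$. We do not know whether this exception is needed when $A\ge3$.

Finally, we have not shown that the codes of Theorem~\ref{thm:fail} can be taken maximal. In view of~\cite{DGPR}, it would be interesting to know whether~\eqref{eq:claim} can fail for a finite maximal code.

\end{document}
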